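# Exact Changepoint Detection with Polylogarithmically Many Model Fits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal partitioning, the standard exact method for penalized changepoint detection, fits a model on each of roughly $n^2/2$ intervals. The Reliever method of Qian, Wang and Zou lowers this to $O(n)$ fits by reusing models fitted on slightly shorter intervals, at the price of minimizing a different criterion. We show that, with high probability, the minimizer of the original criterion can be found from a number of fits that depends on $n$ only through $\log n$. The changes may be arbitrarily weak and arbitrarily close together. For regular convex M-estimation in dimension $p$ with $K$ changes, the expected number of fits is $(K+1)^2\,\mathrm{poly}(p,\log n)$. It is linear in $K$ when the changes are detectable, and the whole search then amounts to $\mathrm{poly}(p,\log n)$ passes over the data. For the lasso with sparsity $s$, whose segment costs need not be superadditive, $\mathrm{poly}(K,s,\log(pn))$ fits suffice. In contrast, an algorithm that sees the data only through its fits needs $n/\mathrm{polylog}\,n$ of them.

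## 1 Introduction

Changepoint detection divides an ordered sample into stretches on each of which one model is adequate. A standard estimator minimizes the sum of the fitted losses plus a penalty $\gamma$ per segment. Optimal partitioning (OP; Jackson et al., 2005) computes it by dynamic programming, after fitting the model on every interval. When a fit is a logistic regression or a lasso, these fits account for nearly all of the running time.

Qian, Wang and Zou (2025) singled out the number of fits as the resource to economize. Their Reliever scores each interval with a model fitted on a shorter *relief interval*, drawn from a fixed pool of size $O(n)$. This changes the criterion. The constants in their error bound deteriorate as the pool shrinks, and the original estimator is guaranteed only when every interval is fitted.

This paper asks how many fits the original estimator really needs. Table 1 summarizes the answer.

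**Table 1.** Numbers of fits for $n$ observations and $K$ true changes. Here $\Gamma$ is the penalty plus the minimal segment length. It is of order $p\log n$ in $p$-parameter models and $s\log(p\vee n)$ for the lasso. The number $K_0\le K$ is at most 2 when all changes are detectable.

| Method | Output | Fits |
|---|---|---|
| OP | exact minimizer | $O(n^2)$ |
| PELT | exact minimizer, for superadditive costs | up to order $n^2$ when changes are few |
| OP with Reliever | minimizer of a proxy criterion | $O(n)$ |
| Procedure A (unpenalized fits) | exact minimizer, with high probability | $(K+1)(K_0+1)\,\mathrm{poly}(\Gamma)$ in expectation |
| Procedure B (penalized fits) | exact minimizer, with high probability | $O_P\{(K+1)^6\,\mathrm{poly}(\Gamma)\}$ |

### 1.1 The Idea

We use relief models to rule out candidates, and reserve exact fits for the few candidates that remain.

First, one fit and a scan of its gradients show whether an interval contains a change of any consequence. Bisection then leaves only $(K+1)\,\mathrm{poly}(\Gamma)$ relief intervals worth fitting.

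Second, for unpenalized fits, an optimal changepoint minimizes the cumulative loss difference between its two neighboring models. If these are replaced by relief models, it is still a minimizer up to a small multiple of the square root of the distance. The observations between two relief intervals enter neither fit, so the cumulative difference is a random walk. Such a walk has only polylogarithmically many approximate minimizers of this kind, whatever its drift.

For the lasso this step fails, because the fitted coefficients do not minimize the loss by which the segment is scored. There we refine the relief intervals in rounds and discard what cannot be optimal. Few candidates survive, for the following reason. If a nearly optimal segmentation has a changepoint at some place, exchanging a few observations across that place forces the optimum to have one nearby. The exchange barely alters the law of the data, and the optimum has only $O(K)$ changepoints.

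### 1.2 Contributions

Theorems 1 and 2 give exact minimization with exponentially fewer fits than Reliever when $K$ and $\Gamma$ are polylogarithmic in $n$. They cover the two settings analyzed by Qian, Wang and Zou: convex M-estimation and lasso regression. They need no lower bound on jump sizes or spacings, and the noise may be discrete. We also bound the total number of observations processed, so the saving is not hidden in loss evaluations. Proposition 2 shows that access to individual observations is necessary.

The results concern growth rates. The polynomial factors have large exponents, which we have not optimized, and we report no experiments.

### 1.3 Related Works

**Comparison with exact pruning.** PELT (Killick et al., 2012) needs superadditive costs, and its linear-time guarantee assumes that $K$ grows linearly with $n$. Functional pruning (Maidstone et al., 2017), duality-based pruning (Runge et al., 2025) and convex-hull pruning (Romano et al., 2026) work well with few changes, but they exploit low-dimensional parameters or sufficient statistics. Hull pruning rests on the fact that an optimal changepoint is an extreme point of a cumulative sum. Procedure A uses a robust form of that fact.

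**Comparison with approximate searches.** Two-step estimation (Kaul et al., 2019), divide-and-conquer dynamic programming (Li et al., 2023), optimistic search (Kovács et al., 2024) and Reliever all save fits by computing a different estimator, which needs its own analysis. Qian, Wang, Wang and Zou (2024) use held-out losses to define a new criterion. We use held-out losses only to minimize the usual one. For the lasso, this is the criterion studied by Leonardi and Bühlmann (2016) and Rinaldo et al. (2021).

**Sources of the techniques.** Relief intervals are due to Qian, Wang and Zou (2025); ours are a dyadic variant. The gradient scan is a multiresolution check in the spirit of Davies and Kovac (2001). Procedure B is a form of coarse-to-fine dynamic programming (Raphael, 2001). That randomness separates an optimum from its competitors is the theme of the isolation lemma (Mulmuley et al., 1987; Beier and Vöcking, 2006). The splitting and merging arguments of Lemma 1 are standard in this literature.

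### 1.4 Notation

Intervals $I=(a,b]\subset(0,n]$ have integer endpoints and length $|I|=b-a$. A dyadic interval has the form $(u2^j,(u+1)2^j]$. We write $\|\cdot\|$ for the Euclidean norm, and $\|X\|_{\Psi_1}=\inf\{t>0:\mathbb E e^{|X|/t}\le2\}$. Constants $C,c>0$ depend only on the constant $\kappa$ of Section 3 and may change from line to line. The symbol $\mathrm{poly}(\Gamma)$ stands for $C\Gamma^a$ with an absolute constant $a$.

## 2 Methodology

### 2.1 Changepoint Models and the Criterion

The observations $z_1,\dots,z_n$ are independent. They are identically distributed within each true segment $(\tau^*_{k-1},\tau^*_k]$, where $0=\tau_0^*<\dots<\tau^*_{K+1}=n$. Put $\bar K=K+1$.

Let $\ell(z,\theta)$ be a loss that is continuously differentiable in $\theta\in\mathbb R^p$, and let $L_I(\theta)=\sum_{i\in I}\ell(z_i,\theta)$. A *fit* on $I$ uses only the data in $I$ and returns

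$$\hat\theta_I\in\arg\min_{\theta\in\Theta}M_I(\theta),\qquad M_I(\theta)=L_I(\theta)+|I|^{1/2}\,\mathrm{pen}(\theta).$$

The cost of $I$ is $\mathcal C(I)=L_I(\hat\theta_I)$. An interval is *admissible* if $|I|\ge m$. The goal is to minimize

$$Q(\mathcal T)=\sum_{I\in\mathcal T}\{\mathcal C(I)+\gamma\}\tag{1}$$

over partitions $\mathcal T$ of $(0,n]$ into admissible intervals. Put $\Gamma=\lceil\gamma\rceil+m$.

No interval is fitted twice. The *work* of a procedure is the total length of the fitted intervals plus the number of single-observation evaluations of $\ell$ or $\nabla\ell$. For $\theta\ne\theta'$, write

$$g_{\theta,\theta'}(z)=\frac{\ell(z,\theta)-\ell(z,\theta')}{\|\theta-\theta'\|}.$$

**Example 1 (Logistic regression).** Here $z_i=(x_i,y_i)$ with $x_i\sim N(0,\mathrm{Id}_p)$, and $y_i\in\{0,1\}$ follows a logistic model with coefficients $\theta_k^*$ on the $k$th segment. The set $\Theta=\{\|\theta\|\le\kappa_0\}$ contains every $\theta_k^*$. The loss is the negative log-likelihood, and $\mathrm{pen}=0$.

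**Example 2 (Lasso).** Here $y_i=x_i^\top\theta_k^*+\epsilon_i$ on the $k$th segment. The sequences $(x_i)$ and $(\epsilon_i)$ are independent of each other. Each is i.i.d. and centered, with sub-Gaussian norm at most $\kappa_0$. The noise variance and the eigenvalues of $\Sigma=\mathrm{Cov}(x_i)$ lie in $[1/\kappa_0,\kappa_0]$. We assume $\|\theta_k^*\|\le\kappa_0$, and that the union of the supports of the $\theta_k^*$ has at most $s$ elements, where $s\ge1$. The loss is $(y-x^\top\theta)^2$, with $\Theta=\mathbb R^p$ and $\mathrm{pen}(\theta)=\lambda\|\theta\|_1$. Then (1) is the criterion that Reliever approximates in its lasso analysis.

### 2.2 Pilot Points and Relief Intervals

The procedures use a complexity parameter $H$ and a seminorm $\|x\|_*=\sup_{v\in\mathcal U}|v^\top x|$, where $\mathcal U$ is a set of unit vectors. Both are specified in Section 3. In Example 1 the seminorm is Euclidean. In Example 2 it is the Euclidean norm of the $O(s)$ largest coordinates.

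Repeatedly halving $(0,n]$ gives a binary tree of intervals, which we call *nodes*.

**Definition 1 (Pilot points).** Start at the root. A node $J$ with $|J|<2m$ is left alone. Otherwise fit $\hat\theta_J$ and compute

$$T(J)=\max_{J'\subset J\ \text{dyadic}}\frac{\|\nabla L_{J'}(\hat\theta_J)\|_*^2}{|J'|\vee H}.$$

If $T(J)>(H\gamma)^{1/2}$, record the midpoint of $J$ and repeat on both halves. The *pilot points* are $0$, $n$ and the recorded midpoints.

A tested node is *rough* if $T(J)>C_*\Gamma$, where $C_*$ is a large constant. An admissible interval $I$ is *eligible* if a pilot point lies within distance $\Gamma|I|$ of it.

**Definition 2 (Relief intervals).** The *scale* of $I=(a,b]$ is the power of two $D$ with $D\le|I|<2D$. Let $\varepsilon_0$ be the largest power of two not exceeding $\Gamma^{-5}$, and let $\varepsilon\le\varepsilon_0$ be a power of two. The *mesh* of $I$ is $w=\varepsilon D$ if $\varepsilon D\ge\Gamma$, and $w=1$ otherwise. Its relief interval is

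$$R_\varepsilon(I)=\big(w\lceil a/w\rceil,\ w\lfloor b/w\rfloor\big].$$

An *$\varepsilon$-cell* consists of the admissible intervals that share a scale and a relief interval.

Relief intervals of admissible intervals are admissible and have length at least $D/2$. Halving $\varepsilon$ subdivides the cells. In all cases

$$D/w\le\Gamma/\varepsilon.\tag{2}$$

### 2.3 The Procedures

**Procedure A** (for $\mathrm{pen}=0$).

1. Compute the pilot points. Fit the model on $R_{\varepsilon_0}(I)$ for every eligible $I$.
2. Two adjacent eligible intervals $(a,t]$ and $(t,b]$ define a triple $(R_1,R_2,W)$. Here $R_1,R_2$ are their relief intervals, $w$ is the smaller of their meshes, and $W=[w\lfloor t/w\rfloor,\,w\lceil t/w\rceil]$. For each distinct triple with $\hat\theta_{R_1}\ne\hat\theta_{R_2}$, form the partial sums $(S_t)_{t\in W}$ of $g_{\hat\theta_{R_1},\hat\theta_{R_2}}(z_i)$. Shortlist every $t\in W$ such that
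$$S_t\le\min\{S_{t'}:t'\in W,\ |t'-t|\le u\}+\frac{\sqrt u}{\log n}\quad\text{for }u=1,2,4,\dots,w.\tag{3}$$
Also shortlist $0$ and $n$.
3. Fit every admissible interval that has both endpoints on the shortlist and contains no rough node. Minimize (1) over partitions into these intervals.

**Procedure B** (for general $\mathrm{pen}$). Compute the pilot points, and declare *active* every $\varepsilon_0$-cell that contains an eligible interval. For $j=0,1,\dots$, put $\varepsilon_j=2^{-j}\varepsilon_0$ and $e_j=\Gamma^2\varepsilon_j^{1/2}$, and do the following.

1. Fit the relief interval of each active $\varepsilon_j$-cell. If $\varepsilon_jn<\Gamma$, these fits are exact; return the minimizer of (1) over partitions into active intervals.
2. Over partitions into active intervals, find a minimizer $\mathcal T_j$ of
$$Q_j(\mathcal T)=\sum_{I\in\mathcal T}\{L_I(\hat\theta_{R_{\varepsilon_j}(I)})-e_j+\gamma\}.$$
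Fit the segments of $\mathcal T_j$ to obtain $Q(\mathcal T_j)$.
3. Keep a cell active only if it contains a segment of such a partition $\mathcal T$ with $Q_j(\mathcal T)\le Q(\mathcal T_j)$.

Either procedure returns the trivial partition if it runs out of candidates.

**Remark 1 (Implementation).** Steps 2 and 3 of Procedure B take one forward and one backward dynamic program. Within a cell, the proxy cost of $(a,b]$ is a difference of two partial sums. Once these are computed, sliding minima process the cell in $O(w)$ operations.

## 3 Theoretical Justifications

Let $\bar L_I=\mathbb EL_I$. Fix $\kappa\ge1$, $H\ge\log n$, a set $\Theta_0\subset\Theta$ of diameter at most $\kappa$, and a set $\mathcal U$ of unit vectors containing all normalized differences of points of $\Theta_0$. Let $\mathcal G$ be the class of functions $v^\top\nabla\ell(\cdot,\theta)$, where $v\in\mathcal U$ and $\theta$ lies on a line segment joining two points of $\Theta_0$.

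**Condition 1 (Population loss).** On the convex hull of $\Theta_0$, each $\mathbb E\ell(z_i,\cdot)$ has gradient $\mathbb E\nabla\ell(z_i,\cdot)$ and a Hessian with eigenvalues in $[1/\kappa,\kappa]$. For every interval $I$, the function $\bar L_I$ has a stationary point $\theta_I^\circ\in\Theta_0$.

**Condition 2 (Scores).** The following hold for all $i$.

(a) $\|g(z_i)\|_{\Psi_1}\le\kappa$ for every $g\in\mathcal G$.

(b) There are $\mathcal G_0\subset\mathcal G$ with $\log|\mathcal G_0|\le H$, and a function $F$ with $\mathbb EF(z_i)\le n^{-3}$, such that every $g\in\mathcal G$ satisfies $|g-g_0|\le F$ for some $g_0\in\mathcal G_0$.

(c) $\mathrm{Var}\,g_{\theta,\theta'}(z_i)\ge1/\kappa$ for distinct $\theta,\theta'\in\Theta_0$.

**Condition 3 (Fits).**

(a) The function $\mathrm{pen}$ is $H^{1/2}$-Lipschitz on $\Theta_0$.

(b) With probability at least $1-n^{-2}$, for every admissible $I$, all minimizers of $M_I$ lie in $\Theta_0$, and
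$$M_I(\theta)-M_I(\hat\theta_I)\ge\kappa^{-1}|I|\,\|\theta-\hat\theta_I\|^2\quad\text{for all }\theta\in\Theta_0.$$

Throughout, $n\ge m\vee8$ and

$$m\ge H,\qquad\gamma\ge C_0H,\tag{4}$$

where $C_0$ and $C_*$ are sufficiently large constants depending only on $\kappa$. Thus the penalty exceeds the gain from overfitting, as in the usual consistency theorems.

**Proposition 1.** *Conditions 1–3 hold, with $\kappa$ depending only on $\kappa_0$ and for any $m\ge H$, in the following cases.*

*(a) Example 1, with $H=C_Hp\log n$.*

*(b) Example 2, with $\lambda=C_\lambda\{\log(p\vee n)\}^{1/2}$ and $H=C_Hs\log(p\vee n)$.*

*Here $C_\lambda$, and then $C_H$, are sufficiently large constants.*

### 3.1 Exact Segmentation: Convex Minimization

Measure the heterogeneity of an interval by

$$\mathrm{het}(I)=\max_{J\subset I}|J|\,\|\theta_J^\circ-\theta_I^\circ\|^2,$$

where $J$ ranges over subintervals. Let $K_0$ be the largest number of true changes interior to an interval with $\mathrm{het}(I)\le C_*^2\Gamma$, and put $\bar K_0=K_0+1$.

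**Theorem 1.** *Assume Conditions 1–3, (4) and $\mathrm{pen}=0$. With probability at least $1-3n^{-2}$, Procedure A returns a minimizer of (1). Its expected number of fits is at most $\bar K\bar K_0\,\mathrm{poly}(\Gamma)$, and its expected work is at most $n\bar K_0^2\,\mathrm{poly}(\Gamma)$.*

**Remark 2 (Detectable changes).** Always $K_0\le K$. Suppose that at each change the squared jump in the population parameter, times the length of the shorter adjacent segment, exceeds $4C_*^2\Gamma$. This is the usual signal-to-noise condition. An interval with three interior changes contains both segments adjacent to the middle one, so its heterogeneity exceeds $C_*^2\Gamma$. Hence $K_0\le2$. The procedure then uses $\mathrm{poly}(\Gamma)$ fits per change and work $n\,\mathrm{poly}(\Gamma)$, for every $K$.

### 3.2 Exact Segmentation: Lasso Regression

The next theorem allows any penalty satisfying Condition 3.

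**Theorem 2.** *Assume Conditions 1–3 and (4). With probability at least $1-3n^{-2}$, Procedure B returns a minimizer of (1). For every $\alpha\in(0,1)$, with probability at least $1-\alpha-3n^{-2}$, it uses at most*

$$\alpha^{-2}\bar K^6\,\mathrm{poly}(\Gamma)$$

*fits, and its work is at most $n$ times this bound.*

Proposition 1(b) gives the following consequence.

**Corollary 1.** *In Example 2, take $\lambda$ as in Proposition 1, and let $m$ and $\gamma$ be sufficiently large constant multiples of $s\log(p\vee n)$. With probability at least $1-\alpha-3n^{-2}$, the exact lasso segmentation is obtained from $\alpha^{-2}\bar K^6\,\mathrm{poly}(s\log(p\vee n))$ lasso fits.*

The output is the OP estimator itself. Any localization bound known for that estimator therefore carries over with the same constants, at an additional failure probability of $3n^{-2}$.

### 3.3 A Lower Bound for Algorithms That Only Fit

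OP and PELT see the data only through the results of fits. No algorithm of that kind can match Theorems 1 and 2.

**Proposition 2.** *Let $z_i\sim N(\mu_i,1)$ with $\mu_i\in\{0,1\}$ and $K\le2$. Take $\ell(z,\theta)=\theta^2-2z\theta$, $\Theta=[-1,2]$, $\mathrm{pen}=0$ and $H=C\log n$. Assume (4) and $m\le\gamma\le\sqrt n$. Suppose that a possibly randomized algorithm observes only $(\hat\theta_I,\mathcal C(I))$ for at most $N$ adaptively chosen intervals. If it minimizes (1) with probability at least $0.9$ for every such $\mu$, then $N\ge cn/\gamma^2$.*

## 4 Concluding Remarks

At the level of growth rates, there is no trade-off between the number of fits and fidelity to the original criterion. A few relief models exclude nearly every candidate, and the randomness of the data keeps the remaining candidates few.

Three questions remain open. We do not know whether the dependence on $K$ can be made linear for the lasso. Our proofs use independence and a penalty above the noise level, and it would be useful to relax both. Finally, a practical version would need tolerances computed from the data in place of our worst-case ones.

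## Appendix A. Common Lemmas

Write $r=\log n$, so that $r\le H\le\Gamma$. The constant $C_0$ is chosen last. We may therefore use $CH\le c\gamma$ and $C\le\gamma$ freely.

Let $\mathbb G$ be the set of data sequences for which the event in Condition 3(b) holds, $\sum_iF(z_i)\le1$, and

$$\Big|\sum_{i\in I}\{g(z_i)-\mathbb Eg(z_i)\}\Big|\le C\{H(|I|\vee H)\}^{1/2}\quad\text{for all }I\text{ and all }g\in\mathcal G.\tag{5}$$

For one interval and one $g\in\mathcal G_0$, Bernstein's inequality gives (5) with failure probability at most $2e^{-6H}$. A union bound and Condition 2(b) then give $\mathbb P(\mathbb G)\ge1-3n^{-2}$. Lemmas 1–3 are deterministic statements on $\mathbb G$.

For $\theta,\theta'\in\Theta_0$, the function $g_{\theta,\theta'}$ is an average of members of $\mathcal G$. It therefore satisfies Condition 2(a) and (5). Condition 1 gives, on the convex hull of $\Theta_0$,

$$\|\nabla\bar L_I(\theta)\|\le\kappa|I|\,\|\theta-\theta_I^\circ\|\le\kappa^2|I|.\tag{6}$$

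Let $I$ be admissible, let $\theta\in\Theta_0$, and put $x=\|\theta-\theta_I^\circ\|$. By (5) and Condition 1, $L_I(\theta)-L_I(\theta_I^\circ)$ is within $C(H|I|)^{1/2}x$ of a number in $[\,|I|x^2/(2\kappa),\ \kappa|I|x^2/2\,]$. Combining this with $M_I(\hat\theta_I)\le M_I(\theta_I^\circ)$ and Condition 3(a) gives

$$\|\hat\theta_I-\theta_I^\circ\|\le C(H/|I|)^{1/2}.\tag{7}$$

Thus $|\mathcal C(I)-L_I(\theta^\circ_I)|\le CH$, and

$$c|I|x^2-CH\le L_I(\theta)-\mathcal C(I)\le C|I|x^2+CH.\tag{8}$$

The triangle inequality shows that $\mathrm{het}(I')\le4\,\mathrm{het}(I)$ for $I'\subset I$.

Let $Q^*=\min Q$, and let $\mathrm{ex}(\mathcal T)=Q(\mathcal T)-Q^*$ be the *excess* of a partition. Call $I$ *tame* if $\mathrm{het}(I)\le C_1\Gamma$, where $C_1$ is fixed in the next proof. Let $I^+$ be the part of $(0,n]$ within distance $\Gamma|I|$ of $I$.

**Lemma 1 (Nearly optimal partitions).**

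*(a) A partition $\mathcal T$ has at most $\mathrm{ex}(\mathcal T)/\gamma$ segments that are not tame.*

*(b) $|\mathcal T|\le2K+1+4\,\mathrm{ex}(\mathcal T)/\gamma$.*

*(c) If $\mathrm{ex}(\mathcal T)\le\gamma/4$, then all segments are tame. Any adjacent segments $I,I'$ satisfy $\|\theta_I^\circ-\theta_{I'}^\circ\|^2\ge c\gamma/\nu$, where $\nu=|I|\wedge|I'|$.*

*(d) If $\mathrm{ex}(\mathcal T)\le\gamma/4$, every segment $I\ne(0,n]$ satisfies $\mathrm{het}(I^+)\ge c\gamma$.*

*Proof.* (a) Suppose that $I\in\mathcal T$ is not tame, and let $J$ attain $\mathrm{het}(I)$. Then $|J|\ge\mathrm{het}(I)/\kappa^2\ge m$. Form $J'$ by adding to $J$ each component of $I\setminus J$ that is shorter than $m$. Only the added indices contribute to $\nabla\bar L_{J'}(\theta_J^\circ)$, so (6) and strong convexity give $\|\theta^\circ_{J'}-\theta^\circ_J\|\le Cm/|J|$. With (7),

$$|J'|^{1/2}\|\hat\theta_I-\theta_{J'}^\circ\|\ge\mathrm{het}(I)^{1/2}-Cm^{1/2}.$$

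The interval $J'$ splits $I$ into at most three admissible pieces. Apply (8) to each piece with $\theta=\hat\theta_I$. The split lowers the total cost by at least $c\,\mathrm{het}(I)-Cm$, which is at least $3\gamma$ for large $C_1$. It therefore lowers $Q$ by at least $\gamma$. All such splits can be made simultaneously.

(b), (c) Let $I,I'$ be adjacent with $|I|\le|I'|$. Applying (8) with $\theta=\theta^\circ_{I'}$ to $I\cup I'$, $I$ and $I'$ gives

$$\mathcal C(I\cup I')-\mathcal C(I)-\mathcal C(I')\le C\nu\|\theta_I^\circ-\theta^\circ_{I'}\|^2+CH.$$

If the excess is at most $\gamma/4$, the left side is at least $3\gamma/4$. Together with (a), this proves (c).

For (b), group the segments into at least $(|\mathcal T|-1)/2$ disjoint adjacent pairs. At most $K$ pairs have a true change interior to their union. Merging any other pair lowers $Q$ by at least $\gamma/2$.

(d) Take a neighbor $I'$ of $I$ and put $I''=I'\cap I^+$. Either $I''=I'$ or $|I''|=\Gamma|I|$. In both cases tameness gives $\|\theta^\circ_{I''}-\theta^\circ_{I'}\|^2\le C_1/\nu$. Both $I$ and $I''$ lie in $I^+$ and have length at least $\nu$. Hence (c) yields $(c\gamma)^{1/2}\le2\,\mathrm{het}(I^+)^{1/2}+C_1^{1/2}$. ∎

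Let $\mathcal P^*$ be the deterministic set consisting of $0$, $n$ and the midpoints of all nodes with an interior true change. Nodes of equal depth are disjoint, so $|\mathcal P^*|\le C\bar Kr$.

**Lemma 2 (Pilot points).** *Every tested node satisfies*

$$T(J)\le C\{\mathrm{het}(J)+H\},\qquad\mathrm{het}(J)\le C\{T(J)+H\}.$$

*The pilot points lie in $\mathcal P^*$ and require $O(\bar Kr)$ fits. Every segment of a minimizer of (1) is eligible and contains no rough node.*

*Proof.* The first inequality follows from (5), (6) and (7).

For the second, every dyadic $J'\subset J$ satisfies

$$\|\nabla\bar L_{J'}(\hat\theta_J)\|_*\le C\{(T(J)+H)|J'|\}^{1/2}.$$

This follows from (5) if $|J'|\ge H$, and from (6) otherwise. Every $I\subset J$ is a disjoint union of dyadic intervals, with at most two of each length. So the same bound holds for $I$, with a larger $C$. Take the inner product with the direction of $\hat\theta_J-\theta_I^\circ$ and use strong convexity. This gives $|I|\,\|\hat\theta_J-\theta_I^\circ\|^2\le C\{T(J)+H\}$. Applying it to both $I$ and $J$ proves the second inequality.

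A node without an interior change has $T(J)\le CH\le(H\gamma)^{1/2}$, so it is not halved. This proves the claims about the pilot points.

Suppose that a segment $I$ of a minimizer is not eligible. Then $I^+$ has length at least $3m$ and lies in a node $J$ that was tested and not halved. Hence $\mathrm{het}(I^+)\le4\,\mathrm{het}(J)\le C(H\gamma)^{1/2}$, contrary to Lemma 1(d). Finally, a tested node inside a tame interval has $T(J)\le C(4C_1\Gamma+H)\le C_*\Gamma$. ∎

An eligible interval of scale $D$, and every other member of its $\varepsilon_0$-cell, lies within $O(\Gamma D)$ of $\mathcal P^*$. By (2), the number of $\varepsilon$-cells into which these intervals fall is at most

$$\bar K\varepsilon^{-2}\,\mathrm{poly}(\Gamma).\tag{9}$$

**Lemma 3 (Relief error).** *Let $I$ be admissible and tame, with scale $D$, and let $R=R_\varepsilon(I)$. Then*

$$\|\hat\theta_R-\hat\theta_I\|\le C(\varepsilon\Gamma/D)^{1/2},\qquad|L_I(\hat\theta_R)-\mathcal C(I)|\le C\Gamma\varepsilon^{1/2}.$$

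*Proof.* We may assume $w=\varepsilon D\ge\Gamma$, since otherwise $R=I$. Put $x=\|\hat\theta_R-\hat\theta_I\|$. By (7) and tameness, both fits are within $C(\Gamma/D)^{1/2}$ of $\theta_I^\circ$.

Each component $J$ of $I\setminus R$ has length at most $w$. By (6) and tameness, $\|\nabla\bar L_J\|\le C(\Gamma w)^{1/2}$ on the line segment joining the two fits. Using Condition 3(b), then the optimality of $\hat\theta_R$, and then (5) and Condition 3(a),

$$\kappa^{-1}Dx^2\le M_I(\hat\theta_R)-M_I(\hat\theta_I)\le(M_I-M_R)(\hat\theta_R)-(M_I-M_R)(\hat\theta_I)\le C(\Gamma w)^{1/2}x.$$

This bounds $x$, and shows that $0\le M_I(\hat\theta_R)-M_I(\hat\theta_I)\le C\Gamma\varepsilon$. The two penalty terms differ by at most $(H|I|)^{1/2}x\le C\Gamma\varepsilon^{1/2}$. ∎

**Lemma 4 (Small perturbations).** *Let $\rho_i\in[0,1]$.*

*(a) Suppose that $\tilde{\mathbb P}$ has density $\prod_i(1+\rho_i\sigma_i)$ with respect to $\mathbb P$. Suppose that under $\mathbb P$ the $\sigma_i$ are independent, centered and bounded by $1$ in absolute value. If $\sum\rho_i^2\le B/r$, then $\tilde{\mathbb P}(E)\le e^{3+B/2}\{\mathbb P(E)+n^{-3}\}$ for every event $E$.*

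*(b) Let $Y=\sum\xi_iV_i$, where $\xi_i\sim\mathrm{Bernoulli}(\rho_i)$ and $V_i\ge0$ are all independent. If $\mathbb Ee^{V_i/(2\kappa)}\le2$, then $\mathbb P\{Y>2\kappa(\sum\rho_i+x)\}\le e^{-x}$. If $\mathbb P(V_i\ge c)\ge c$, then $\mathbb P(Y<c'\sum\rho_i-x)\le e^{-x}$, where $c'=c(1-e^{-c})$.*

*(c) Let $X,X'$ be i.i.d. with $\|X\|_{\Psi_1}\le\kappa$ and $\mathrm{Var}\,X\ge1/\kappa$. Then $V=(X-X')_+$ satisfies both hypotheses of (b).*

*Proof.* (a) By Hoeffding's lemma, the $r$th moment of the density is at most $\exp(r^2\sum\rho_i^2/2)$. Hölder's inequality gives $\tilde{\mathbb P}(E)\le e^{B/2}\mathbb P(E)^{1-1/r}$. Finally, $y^{1-1/r}\le e^3(y+n^{-3})$ for $y\in[0,1]$.

(b) We have $\mathbb Ee^{\xi_iV_i/(2\kappa)}\le1+\rho_i$ and $\mathbb Ee^{-\xi_iV_i}\le1-c'\rho_i$. Apply Markov's inequality.

(c) The first hypothesis follows from $V\le|X|+|X'|$. The second follows from symmetry and the Paley–Zygmund inequality for $(X-X')^2$. ∎

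## Appendix B. Proof of Theorem 1

**Lemma 5 (Approximate minima of a walk).** *Let $S_0,\dots,S_w$, with $w\le n$, be partial sums of independent $X_i$ satisfying $\|X_i\|_{\Psi_1}\le\kappa$ and $\mathrm{Var}\,X_i\ge1/\kappa$. Say that $t$ is $B$-low if*

$$S_{t'}-S_t\ge-B\big(|t'-t|^{1/2}/r+r\big)\quad\text{for all }t'.$$

*The number $N_B$ of such points satisfies $\mathbb EN_B^2\le C_Br^8$, where $C_B$ depends only on $B$ and $\kappa$.*

*Proof.* Fix $t$ and a large constant $B'\ge1$. Number the increments $j=1,2,\dots$ outward from $t$ on each side. Select the $j$th independently with probability $\rho_j=1\wedge B'/(r\sqrt j)$. With $X_i'$ an independent copy of $X_i$, replace a selected increment by $X_i\vee X_i'$ to the right of $t$, and by $X_i\wedge X_i'$ to the left. Call the new walk $\tilde S$.

The laws of $X\vee X'$ and $X\wedge X'$ have densities $1\pm\sigma$ with respect to the law of $X$, where $\sigma(x)=\mathbb P(X'<x)-\mathbb P(X'>x)$. The squared selection probabilities sum to at most $4B'^2/r$. Hence Lemma 4(a) applies to the law of $\tilde S$.

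Apply Lemma 4(b) and (c) with $x=6r$ to every interval. With probability at least $1-n^{-3}$, both of the following hold.

- The absolute modifications on any interval of length $u$ sum to at most $C(B'\sqrt u/r+r)$.
- On an interval of length $u\ge h_0=B'^2r^4$ with endpoint $t$, they sum to at least $cB'\sqrt u/r-6r$. This exceeds $B(\sqrt u/r+r)$ if $B'$ is large in terms of $B$.

The modifications between $t$ and $t'$ increase $S_{t'}-S_t$. So on this event, if $t$ is $B$-low for $S$, all minimizers of $\tilde S$ are within $h_0$ of $t$. Let $t^*$ be the first minimizer of $S$. Lemma 4(a) gives

$$\mathbb P(t\text{ is }B\text{-low})\le C_B\{\mathbb P(|t^*-t|\le h_0)+n^{-3}\}.$$

Summing over $t$ yields $\mathbb EN_B\le C_Br^4$, for every $B$.

By the first property, every $B$-low point of $S$ is $B''$-low for $\tilde S$, where $B''=B+CB'$. The same argument therefore gives

$$\mathbb P(t,t'\text{ are }B\text{-low})\le C_B\{\mathbb P(|t^*-t|\le h_0,\ t'\text{ is }B''\text{-low})+n^{-3}\}.$$

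Summing over $t$ and $t'$ yields $\mathbb EN_B^2\le C_B(r^4\,\mathbb EN_{B''}+1)\le C_Br^8$. ∎

**Exactness.** Work on $\mathbb G$. Let $I_1=(a,t]$ and $I_2=(t,b]$ be segments of a minimizer of (1). They are eligible by Lemma 2, so they define a triple $(R_1,R_2,W)$. Write

$$\theta_k=\hat\theta_{I_k},\quad\tilde\theta_k=\hat\theta_{R_k},\quad\nu=|I_1|\wedge|I_2|,\quad\delta=\|\tilde\theta_1-\tilde\theta_2\|.$$

Lemma 3 gives $\|\theta_k-\tilde\theta_k\|\le C(\varepsilon_0\Gamma/\nu)^{1/2}$. With (7) and Lemma 1(c), it follows that $\delta\ge c(\gamma/\nu)^{1/2}$. Moreover, the six points $\theta_k,\tilde\theta_k,\theta^\circ_{I_k}$ are within $C\delta$ of one another.

For $t'\in W$, the intervals $(a,t']$ and $(t',b]$ contain $R_1$ and $R_2$, so they are admissible. Since $\mathrm{pen}=0$, optimality of the partition gives

$$L_{I_1}(\theta_1)+L_{I_2}(\theta_2)\le\mathcal C((a,t'])+\mathcal C((t',b])\le L_{(a,t']}(\theta_1)+L_{(t',b]}(\theta_2).$$

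Thus $t$ minimizes the partial sums of $\ell(z_i,\theta_1)-\ell(z_i,\theta_2)$ over $W$.

Let $J$ be the interval between $t$ and $t'\ne t$. It lies in one of the tame intervals $I_1,I_2$, and $|J|\le\varepsilon_0\nu$. By (5) and (6), for $k=1,2$,

$$|L_J(\theta_k)-L_J(\tilde\theta_k)|\le C\Big(\frac{\varepsilon_0\Gamma}{\nu}\Big)^{1/2}\big(\Gamma|J|^{1/2}+|J|\delta\big)\le C\delta|J|^{1/2}\Big\{\Big(\frac{\varepsilon_0\Gamma^3}{\gamma}\Big)^{1/2}+\varepsilon_0\Gamma^{1/2}\Big\}.$$

Since $\varepsilon_0\le\Gamma^{-5}$, the right side is at most $\delta|J|^{1/2}/(2r)$. Hence $S_t\le S_{t'}+|J|^{1/2}/r$, and $t$ satisfies (3).

All changepoints of the minimizer are therefore shortlisted. Its segments contain no rough node, so Step 3 returns a minimizer.

**Size of the shortlist.** Consider the deterministic family of triples obtained by using $\mathcal P^*$ as the set of pilot points. On $\mathbb G$, it contains all triples used by the procedure.

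For a triple in this family, the observations that generate its walk lie outside $R_1\cup R_2$. Conditionally on two distinct fits in $\Theta_0$, Lemma 5 therefore applies. Points satisfying (3) are $2$-low. So the number of points that the triple contributes on $\mathbb G$ has $L^2$ norm at most $Cr^4$.

Let $X\subset[0,n]$ be a closed stretch containing at most $k$ true changes, where $k\ge1$. At each depth, at most $k+2$ nodes contribute a midpoint to $\mathcal P^*\cap X$. Hence $|\mathcal P^*\cap X|\le Ckr$.

Suppose that the window of a triple meets $X$, and that the shorter of its two intervals has scale $D$. Then $t$ is within $O(\Gamma D)$ of a point of $\mathcal P^*\cap X$ or of an end of $X$. By (2), there are $k\,\mathrm{poly}(\Gamma)$ choices for the two scales and the window. These determine the inner endpoints of $R_1$ and $R_2$, and leave $\mathrm{poly}(\Gamma)$ choices for the outer endpoints. By Minkowski's inequality, the shortlist $\mathcal S$ satisfies

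$$\mathbb E\{|\mathcal S\cap X|^2\mathbf 1_{\mathbb G}\}\le k^2\,\mathrm{poly}(\Gamma).\tag{10}$$

**Fits and work.** An interval fitted in Step 3 is a disjoint union of $O(r)$ nodes. Each of these is shorter than $2m$, or is contained in a tested node that is not rough. In the latter case Lemma 2 gives heterogeneity at most $4C(C_*\Gamma+H)\le C_*^2\Gamma$. Hence, on $\mathbb G$, the interval has fewer than $K_1$ interior changes, where

$$K_1=\bar K\wedge\lceil Cr(\bar K_0+m)\rceil.$$

It therefore lies in one of the stretches $X_l=[\tau^*_{lK_1},\tau^*_{(l+2)K_1}]$, $0\le l<\bar K/K_1$, with indices capped at $\bar K$. There are at most $2\bar K/K_1$ stretches, and their total length is at most $2n$. By (10), Step 3 contributes on $\mathbb G$ at most $\bar KK_1\,\mathrm{poly}(\Gamma)$ fits and $nK_1^2\,\mathrm{poly}(\Gamma)$ work in expectation.

Step 1 uses $\bar K\,\mathrm{poly}(\Gamma)$ fits on $\mathbb G$, by Lemma 2 and (9). By (2), each index lies in at most $\mathrm{poly}(\Gamma)$ nodes, relief intervals and windows of triples. So Steps 1 and 2 always take work $n\,\mathrm{poly}(\Gamma)$.

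Off $\mathbb G$ there are at most $n^2$ fits, which add $O(1)$ to the expected count and $O(n)$ to the expected work. Since $K_1\le\bar K_0\,\mathrm{poly}(\Gamma)$, the theorem follows. ∎

## Appendix C. Proof of Theorem 2

**Lemma 6 (Few nearly optimal locations).** *Fix $0<\eta\le\gamma/4$ and a scale $D$. Put*

$$h=\lceil C_2r(\eta^2D/\gamma+H^2)\rceil,$$

*with $C_2$ sufficiently large. Let $N(\eta,D)$ count the blocks $B_u=(uh,(u+1)h]$ that contain an endpoint of a scale-$D$ segment of some partition with excess at most $\eta$. Then*

$$\mathbb E\{N(\eta,D)\mathbf 1_{\mathbb G}\}\le\bar K\,\mathrm{poly}(\Gamma).$$

*Proof.* **Step 1: reduction to fixed parameters.** Set aside the $O(\bar K\Gamma)$ blocks within distance $2(\Gamma+1)h$ of some $\tau_k^*$, $0\le k\le K+1$. For any other block, the zone $Z_u=B_{u-1}\cup B_u\cup B_{u+1}$ lies in one true segment.

Suppose that $\mathbb G$ holds and that such a block is counted because of a partition $\mathcal T$. Let $t\in B_u$ be the endpoint in question, and let $I_1=(a,t]$ and $I_2=(t,b]$ be the segments that meet there. Then $\nu=|I_1|\wedge|I_2|<2D$. By Lemma 1(d), a true change lies within $(\Gamma+1)\nu$ of $t$, so $\nu>2h$. In particular, $B_{u-1}\subset I_1$ and $B_{u+1}\subset I_2$.

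Put $R_k=R_{\varepsilon_0}(I_k)$ and $\vartheta_k=\theta^\circ_{R_k}$. Lemma 3, (7) and Lemma 1(c) give

$$\|\hat\theta_{I_k}-\vartheta_k\|\le C(H/\nu)^{1/2},\qquad\|\vartheta_1-\vartheta_2\|\ge c(\gamma/\nu)^{1/2}.\tag{11}$$

Both scales exceed $h$. By (2), there are only $\mathrm{poly}(\Gamma)$ possible pairs $(R_1,R_2)$ for each $u$.

Fix $u$ and one such pair with $\vartheta_1\ne\vartheta_2$. Let $E$ be the event that $\mathbb G$ holds and the block is counted through this pair. Let $A_u$ be the set of data sequences in $\mathbb G$ for which every minimizer of (1) has a changepoint interior to $Z_u$. We show that

$$\mathbb P(E)\le C\{\mathbb P(A_u)+n^{-2}\}.\tag{12}$$

Lemma 1(b) gives $\sum_u\mathbf 1_{A_u}\le6K$. Summing (12) over blocks and pairs then proves the lemma.

**Step 2: the exchange.** Put $q=(h/r)^{1/2}$ and $\rho=q/h$. For $i\in B_{u-1}$, draw independent $\xi_i\sim\mathrm{Bernoulli}(\rho)$, and let

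$$d_i=g_{\vartheta_1,\vartheta_2}(z_i)-g_{\vartheta_1,\vartheta_2}(z_{i+2h}).$$

Exchange $z_i$ and $z_{i+2h}$ whenever $\xi_i=1$ and $d_i>0$. Call the new sequence $z'$, and mark quantities computed from it by a prime.

The two members of each pair are i.i.d. Hence the law of $z'$ has density $\prod_i(1-\rho\,\mathrm{sign}\,d_i)$ with respect to that of $z$. Since $h\rho^2=1/r$, Lemma 4(a) gives

$$\mathbb P(z'\in A_u\cup\mathbb G^c)\le C\{\mathbb P(A_u)+n^{-2}\}.\tag{13}$$

Now use Lemma 4(b) and (c), a union bound over $\mathcal G_0$, and $q\ge C_2^{1/2}H$. On $\mathbb G$, outside an event of probability at most $n^{-2}$,

$$\sum_i\xi_i(d_i)_+\ge cq,\qquad\sup_{g\in\mathcal G}\sum_i\xi_i\{|g(z_i)|+|g(z_{i+2h})|\}\le Cq.\tag{14}$$

**Step 3: the effect on the criterion.** Suppose that $E$ and (14) hold and that $z'\in\mathbb G$. For $I=I_k$, the second bound in (14) shows that $L'_I-L_I$ is $Cq$-Lipschitz on $\Theta_0$. Condition 3(b) and the optimality of $\hat\theta'_I$ give

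$$\kappa^{-1}|I|\,\|\hat\theta'_I-\hat\theta_I\|^2\le(M_I-M'_I)(\hat\theta'_I)-(M_I-M'_I)(\hat\theta_I)\le Cq\|\hat\theta'_I-\hat\theta_I\|.$$

Thus $\|\hat\theta'_I-\hat\theta_I\|\le Cq/|I|$. Optimality of $\hat\theta'_I$ and Condition 3(a) then give

$$\mathcal C'(I)\le L'_I(\hat\theta_I)+Cq(H/|I|)^{1/2}.$$

By (11) and the Lipschitz bound,

$$\mathcal C'(I_k)-\mathcal C(I_k)\le(L'_{I_k}-L_{I_k})(\vartheta_k)+Cq(H/\nu)^{1/2}.$$

Over $k=1,2$, the first terms on the right sum to $-\|\vartheta_1-\vartheta_2\|\sum_i\xi_i(d_i)_+$. The other segments of $\mathcal T$ are untouched. Since $\gamma\ge C_0H$ and $\nu<2D$,

$$Q'(\mathcal T)-Q(\mathcal T)\le-cq(\gamma/\nu)^{1/2}<-\eta$$

for large $C_2$. Hence $Q'(\mathcal T)<Q^*$.

Now take any partition with no changepoint interior to $Z_u$. The exchange only permutes observations within one of its segments. This leaves that segment's objective function unchanged, and its minimizer is unique on $\mathbb G$. The criterion value of the partition therefore remains at least $Q^*$.

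It follows that $z'\in A_u$. Together with (13) and (14), this proves (12). ∎

**Exactness.** Work on $\mathbb G$, and let $\mathcal T^*$ minimize (1). Its segments are active initially, by Lemma 2. They are tame, so Lemma 3 gives $Q_j(\mathcal T^*)\le Q^*\le Q(\mathcal T_j)$. By induction they stay active. The last round therefore returns a minimizer.

**Survivors are nearly optimal.** The relief error is at most $e_j$ on tame segments. On other segments, (8) gives $L_I(\hat\theta_R)\ge\mathcal C(I)-CH$. Also $e_j\le1\le\gamma/32$. By Lemma 1(a) and (b), every partition into active intervals satisfies

$$Q_j(\mathcal T)\ge Q(\mathcal T)-2e_j|\mathcal T|-CH\,\mathrm{ex}(\mathcal T)/\gamma\ge Q^*+\tfrac12\mathrm{ex}(\mathcal T)-4\bar Ke_j.$$

Since $Q_j(\mathcal T_j)\le Q^*$, we obtain $\mathrm{ex}(\mathcal T_j)\le8\bar Ke_j$ and $|\mathcal T_j|\le3\bar K$. Every cell kept in round $j$ therefore contains a segment of a partition with excess at most

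$$\eta_j=24\bar Ke_j.$$

**Fits and work.** There are $O(r)$ rounds and $O(r)$ scales. The pilot points, round $0$ and the partitions $\mathcal T_j$ together need $\bar K\,\mathrm{poly}(\Gamma)$ fits.

If $\eta_j>\gamma/4$, then $\varepsilon_{j+1}^{-1}\le\bar K^2\,\mathrm{poly}(\Gamma)$. By (9), round $j+1$ needs at most $\bar K^5\,\mathrm{poly}(\Gamma)$ fits.

Otherwise, fix a scale $D$ and take $h$ from Lemma 6 with $\eta=\eta_j$. Let $w_j$ denote the mesh at this scale in round $j$. Then $w_j\le h$. Since $\varepsilon_jD\le2\Gamma w_{j+1}$ by (2), we also have $h/w_{j+1}\le\bar K^2\,\mathrm{poly}(\Gamma)$.

Both endpoints of every surviving interval of scale $D$ lie within $h$ of a block counted by $N(\eta_j,D)$. At this scale, round $j+1$ therefore has at most

$$C\{N(\eta_j,D)\,h/w_{j+1}\}^2\le N(\eta_j,D)^2\bar K^4\,\mathrm{poly}(\Gamma)$$

active cells.

By Lemma 6 and Markov's inequality, the sum of $N(\eta_j,D)$ over these rounds and scales is at most $\alpha^{-1}\bar K\,\mathrm{poly}(\Gamma)$ on $\mathbb G$, outside an event of probability $\alpha$. This proves the bound on fits. Each cell, tested node and evaluated segment takes work $O(n)$, which proves the bound on work. ∎

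## Appendix D. Proof of Proposition 1

In this appendix, constants may depend on $\kappa_0$.

**(a)** Take $\Theta_0=\Theta$, let $\mathcal U$ be the unit sphere, and let $\phi$ be the logistic function. The Hessian $\mathbb E\{\phi'(x^\top\theta)xx^\top\}$ has eigenvalues bounded above and below on $\Theta$.

The map $\psi(\theta)=\mathbb E\{x\phi(x^\top\theta)\}$ preserves directions, and its norm increases continuously from zero with $\|\theta\|$. It therefore maps $\Theta$ onto a ball. Any average of the $\psi(\theta_k^*)$ thus has a preimage in $\Theta$. This provides $\theta_I^\circ$ and proves Condition 1.

The scores are bounded by $|v^\top x|$, which gives Condition 2(a). Nets of radius $n^{-C}$ for $(\theta,v)$ give 2(b). Conditioning on $x$ bounds the variance in 2(c) below by $\mathbb E\{\phi'(x^\top\theta_k^*)(v^\top x)^2\}\ge c$.

Bernstein's inequality on such a net shows that, with probability at least $1-n^{-2}$, all admissible $I$ have $\nabla^2L_I\succeq c|I|\,\mathrm{Id}_p$ throughout $\Theta$. Since $\Theta$ is convex, Condition 3 follows.

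**(b)** Put $s'=\lceil145\kappa_0^2\rceil s$. Let $\Theta_0$ consist of the $s'$-sparse vectors of norm at most $\kappa_0+1$, and let $\mathcal U$ consist of the $2s'$-sparse unit vectors. The population Hessian is $2\Sigma$, and $\theta_I^\circ$ is the average of the true coefficients over $I$. So Condition 1 holds.

The scores $-2(y-x^\top\theta)x^\top v$ are products of sub-Gaussian variables, which gives Condition 2(a). Nets of radius $(p\vee n)^{-C}$ on each pair of supports give 2(b). Conditioning on $x$ bounds the variance in 2(c) below by $4/\kappa_0^2$. The penalty is $\lambda(2s')^{1/2}$-Lipschitz on $\Theta_0$, which gives 3(a).

For 3(b) we use the usual sparsity argument for the lasso (see Belloni and Chernozhukov, 2013). Let $X$ be the design matrix on $I$, and put $\lambda_I=\lambda|I|^{1/2}$. With probability at least $1-n^{-2}$, all admissible $I$ satisfy

$$\|\nabla L_I(\theta_I^\circ)\|_\infty\le\frac{\lambda_I}2,\qquad\frac{\|v\|^2}{2\kappa_0}\le\frac{\|Xv\|^2}{|I|}\le2\kappa_0\|v\|^2\ \ \text{whenever }\|v\|_1^2\le2s'\|v\|^2.$$

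The first bound is Bernstein's inequality. The second follows from Bernstein's inequality on a net and Lemma 12 of Loh and Wainwright (2012). That lemma states that if $|v^\top Bv|\le\zeta$ for all $2s'$-sparse unit vectors, then $|v^\top Bv|\le27\zeta(\|v\|^2+\|v\|_1^2/s')$ for all $v$. We apply it to $B=X^\top X/|I|-\Sigma$.

Let $\hat\theta_I$ be any minimizer, put $v=\hat\theta_I-\theta_I^\circ$, and let $S$ be the union of the true supports. The inequality $M_I(\hat\theta_I)\le M_I(\theta_I^\circ)$ gives

$$\|Xv\|^2\le\tfrac32\lambda_I\|v_S\|_1-\tfrac12\lambda_I\|v_{S^c}\|_1.$$

Hence $\|v\|_1\le4\sqrt s\|v\|$, and so $\|Xv\|^2\le\frac92\kappa_0s\lambda^2$. It follows that $\|v\|^2\le9\kappa_0^2s\lambda^2/m\le1$.

On the support of $\hat\theta_I$, the optimality conditions give $|(X^\top Xv)_j|\ge\lambda_I/4$. If the support contained $s'$ indices, then

$$s'\lambda_I^2/16\le2\kappa_0|I|\,\|Xv\|^2\le9\kappa_0^2s\lambda_I^2,$$

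contrary to the choice of $s'$. Thus $\hat\theta_I\in\Theta_0$. Finally, the optimality conditions give $M_I(\theta)-M_I(\hat\theta_I)\ge\|X(\theta-\hat\theta_I)\|^2$. For $\theta\in\Theta_0$ this is at least $|I|\,\|\theta-\hat\theta_I\|^2/(2\kappa_0)$. ∎

## Appendix E. Proof of Proposition 2

The argument follows the pattern of lower bounds for adaptive sensing (Arias-Castro et al., 2013). Conditions 1–3 hold with $\Theta_0=\Theta$ and an absolute $\kappa$.

Let $l=\lceil C\gamma\rceil$ with $C$ large; note that $l\le n/2$. Let $\mu^{(1)},\dots,\mu^{(\lfloor n/l\rfloor)}$ be the indicators of disjoint intervals of length $l$. Under $\mu=0$, Lemma 1(b) shows that on $\mathbb G$ the minimizer is the trivial partition. Under $\mu^{(j)}$ we have $\mathrm{het}((0,n])\ge l/4>C_1\Gamma$, so on $\mathbb G$ it is not.

Reveal the sum of the observations on each queried interval; this determines the fit. The laws of the resulting transcript under $0$ and $\mu^{(j)}$ must be at total variation distance at least $1/2$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $1/2$.

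Orthonormalize the indicators of the queried intervals in the order of querying. The chain rule shows that the divergence equals $\frac12\mathbb E_0\|\Pi\mu^{(j)}\|^2$, where $\Pi$ projects onto their span. The $\mu^{(j)}$ are orthogonal with squared norm $l$, and $\Pi$ has rank at most $N$. Hence

$$\lfloor n/l\rfloor\le\sum_j\mathbb E_0\|\Pi\mu^{(j)}\|^2\le lN,$$

so $N\ge cn/\gamma^2$. ∎
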